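# High dimensional change of variance: the effective dimension of the complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph spanning ratio of Sun, Papagiannouli and Spokoiny detects a change of variance by adding up the squared edge lengths of a complete graph. For correlated coordinates the ratio is not pivotal, and its power may not grow with the dimension at all. We ask how much information about the change the graph itself holds. For Gaussian data with window size $n$ and dimension $d=o(n^2)$, we find the exact local power envelope for every nonsingular covariance matrix. It is the power for white noise in an effective dimension $d_*$, given by the integral of the cubed density of the log-eigenvalues of the centred squared-distance matrix. One explicit test attains the envelope for all covariance matrices at once. It has exact level and needs no training data. We also show that such adaptation is impossible when $d/n^3\to\infty$.

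## 1 Introduction

In many monitoring problems the noise level of a whole system changes at once, as when the volatility of a stock market rises. Timely detection requires short scanning windows, so the dimension $d$ often exceeds the window size $n$. The covariance matrix $\Sigma$ is then a nuisance parameter that cannot be estimated consistently.

Sun, Papagiannouli and Spokoiny (2022) compare the total squared edge lengths of the complete graphs on the two halves of a window. For $\Sigma=\sigma^2I$, their graph spanning ratio (GSR) has the law $F_{(n-1)d,(n-1)d}$. For unequal variances they approximate its law by replacing $d$ with
$$\upsilon=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2 .$$
A single strong market factor keeps $\upsilon$ bounded, however many stocks are observed. Is this information missing from the graph, or is it lost only when the edge lengths are added up?

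Earlier work does not settle this question. Papagiannouli, Sun and Spokoiny (2025) extend the ratios to other graphs and calibrate them on training data. Chen (2026) studies how nearest-neighbour graphs respond to a change of scale. Fisher-matrix and likelihood-ratio detectors (Ryan and Killick, 2023; Dörnemann and Dette, 2024) remove $\Sigma$ by affine invariance, but such tests become trivial once $d$ exceeds the sample size; see also Hoff (2016). Li and Chen (2012) and Ding, Hu and Wang (2023) allow larger $d$ under conditions on the spectrum. Exact power envelopes are known for one-sample problems with a spherical or diagonal null covariance (Onatski, Moreira and Hallin, 2013; Hansen, Ploberger and Tong, 2026). We know of no earlier result giving the envelope for a change of variance at each covariance matrix.

Our contribution is this envelope, together with a test that attains it. If the variance is multiplied by $e^{2\theta}$, the best local power is $\Phi(\theta\sqrt{nd_*}-z_\alpha)$, against $\Phi(\theta\sqrt{n\upsilon}-z_\alpha)$ for the GSR. For $2n\le d=o(n^2)$,
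$$d_*\sim\frac{2n}{3}\Big(1+4\pi^2\int\hat p^{\,3}\Big),$$
where $\hat p$ is a smoothed density of the observed log-eigenvalues. Neither a bound on the condition number nor a limiting spectrum is assumed. In a model with few factors, of any strength, $d_*\sim d$, so the test is as powerful as if $\Sigma$ were known.

Several ingredients are borrowed. Exact calibration by rotation invariance follows Läuter (1996) and Langsrud (2005). Our weights smooth the eigenvalue formula of Stein (1986), an idea that Ledoit and Wolf (2022) use for covariance estimation. The quantities they approximate are related to the overlaps of Ledoit and Péché (2011). The cubic integral is a multiplicative analogue of the free Fisher information of Voiculescu (1993).

Section 2 describes the test, Section 3 states its properties and Section 4 gives examples. The proofs are in the appendix.

## 2 Online detection based on the spectrum of the complete graph

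A scanning window consists of $n\ge3$ observations before time $t$ and $n$ observations from $t$ on. They are independent, with
$$Y_i\sim\mathcal N(\mu_l,e^{-\theta}\Sigma)\quad(i<t),\qquad Y_i\sim\mathcal N(\mu_r,e^{\theta}\Sigma)\quad(i\ge t).\tag{2.1}$$
We test $H_0:\theta=0$ against $H_1:\theta>0$, with $\mu_l,\mu_r,\Sigma$ unknown. A decrease of variance is handled by exchanging the two halves.

### 2.1 Notation

Put $N=2(n-1)$, $m=\min(N,d)$ and $M=\max(N,d)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes absolute constants.

Let $Q_0$ be an $(n-1)\times n$ matrix whose rows are orthonormal and sum to zero, and let $Q=\operatorname{diag}(Q_0,Q_0)$. With the edge weights $W_{ij}=\|Y_i-Y_j\|^2$, define the $N\times N$ matrices
$$\Gamma=-\tfrac12QWQ^{\top},\qquad H=\operatorname{diag}(-I_{n-1},I_{n-1}).$$
If $Y$ is the data matrix, then $\Gamma=XX^\top$, where
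$$X=QY=e^{\theta H/2}Z\Sigma^{1/2}$$
and $Z$ is an $N\times d$ standard Gaussian matrix. The functions of $\Gamma$ are exactly the statistics that are unchanged by separate translations of the two halves and by a common orthogonal transformation.

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\Gamma$. Almost surely the first $m$ are positive and distinct, and the rest vanish. Let $U=(u_1,\dots,u_N)$ contain the eigenvectors, and put $h_{ij}=u_i^\top Hu_j$.

### 2.2 Reweighted spanning statistic

The variance GSR $R_{\sigma+}$ is the ratio of the traces of the two diagonal blocks of $\Gamma$. Hence
$$\frac{R_{\sigma+}-1}{R_{\sigma+}+1}=\frac{\sum_i\ell_ih_{ii}}{\sum_i\ell_i}.$$
Here $h_{ii}$ measures how far the $i$th eigenvector leans towards the right half of the window. We keep these contrasts and change their weights.

**Definition 2.1.** With $\eta=M^{-1/2}$ and $0/0=0$, let
$$a_i=\sum_{j=1}^N\frac{\ell_i^2-\ell_j^2}{\ell_i^2+\ell_j^2-2\ell_i\ell_j\cos\eta},\qquad T=\sqrt{\frac N2}\;\frac{\sum_ia_ih_{ii}}{|a|}.$$

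The weights sum to zero, and $a_1>0$ almost surely. Computing $T$ takes $O(n^2d+n^3)$ operations.

### 2.3 Thresholds for the online detection

Let $\rho_\alpha(a)$ be the upper $\alpha$-quantile of $T$ when $a$ is held fixed and $U$ is Haar distributed on the orthogonal group. The *reweighted test* rejects when $T>\rho_\alpha(a)$. The following algorithm implements it by simulation.

**Algorithm 1 (one scanning step).** For each window size $n$, with its assigned level:

1. Form $\Gamma$ from the last $2n$ observations, and compute $a$ and $T$.
2. Keeping $a$ fixed, compute $T^{(1)},\dots,T^{(K)}$ from independent Haar matrices.
3. Report an increase of variance if $(1+\#\{k:T^{(k)}\ge T\})/(K+1)$ is at most the level.

## 3 Theoretical properties

**Assumption 1 (Gaussian window).** Model (2.1) holds with $\Sigma$ positive definite.

This assumption is in force throughout. Limits are taken as $n\to\infty$ with $\alpha\in(0,1)$ fixed, while $d$, $\Sigma$ and $\theta$ may depend on $n$.

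### 3.1 Properties of the statistic and the effective dimension

**Proposition 3.1 (Pivotal property).** Under $H_0$, for all $n,d,\Sigma$, the conditional law of $T$ given the eigenvalues is the law used to define $\rho_\alpha(a)$. It is continuous, and its total variation distance from $\mathcal N(0,1)$ is at most $CN^{-1/2}$.

The score of $X$ at $\theta=0$ is $\frac12\operatorname{tr}(HZZ^\top)$. The score of $\Gamma$ is its conditional expectation, which suggests the next definition.

**Definition 3.2.** The *effective dimension* of the complete graph is
$$d_*=N^{-2}\,\mathbb E_0\big\|\mathbb E_0[ZZ^\top\mid\Gamma]-dI_N\big\|_F^2 .$$

By Lemmas A.1 and A.2, the Fisher information of $\Gamma$ about $\theta$ is $(1+O(1/n))\,nd_*$. Jensen's inequality gives $d_*\le(1+1/N)d$, with equality for $\Sigma=\sigma^2I$.

**Assumption 2 (Dimension).** The quantity $\varepsilon=\sqrt{d/(Nd_*)}$ tends to zero.

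The next theorem computes $d_*$, and shows that Assumption 2 is automatic when $d=o(n^2)$. Put
$$P_y(x)=\frac{\sin y}{\cosh x-\cos y},\qquad \hat p(x)=\frac1{2\pi N}\sum_{i\le m}P_{\eta/2}(x-\log\ell_i).$$

**Theorem 3.3 (Effective dimension).**

(a) Define
$$\hat d=\frac{|a|^2}{N^2},\qquad \tilde d=\frac N3\Big[1-\Big(1-\frac mN\Big)^3+4\pi^2\int\hat p^{\,3}\Big].$$
If $\varepsilon\le1$, then $\mathbb E_0|\hat d-d_*|+\mathbb E_0|\tilde d-d_*|\le C\varepsilon d_*$.

(b) If $d=o(n^2)$, then Assumption 2 holds for every sequence of covariance matrices, and
$$d_*\ge(1-o(1))\,\frac N3\Big[1-\Big(1-\frac mN\Big)^3\Big].$$

(c) Suppose that $d/N\to\gamma\in(0,\infty)$ and that the spectral distribution of $\Sigma$ converges weakly to a probability measure on $(0,\infty)$. Let $f$ be the density on $(0,\infty)$ of the limiting spectral law of $\Gamma/N$ under $H_0$. Then
$$\frac{d_*}N\longrightarrow\frac{1-(1-\gamma)_+^3}{3}+\frac{4\pi^2}3\int_0^\infty x^2f(x)^3\,dx .$$

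For $\Sigma=I$, inserting the Marchenko–Pastur density in (c) gives $\gamma$, as it must.

### 3.2 Quality of the test

#### 3.2.1 Level of the test for multiple windows

By Proposition 3.1 the reweighted test has size exactly $\alpha$, and Algorithm 1 is valid for every $K$. If levels $\alpha_{n,t}$ are assigned to window sizes and times, the probability of any false alarm is at most $\sum\alpha_{n,t}$. This holds in every dimension and for every $\Sigma$.

#### 3.2.2 Power of the test

**Theorem 3.4 (Power).** Under Assumption 2, if $\theta\sqrt{nd_*}\to b\in[0,\infty)$, the power of the reweighted test tends to $\Phi(b-z_\alpha)$.

For comparison, we give the GSR its exact threshold, which requires knowledge of $\Sigma$.

**Proposition 3.5.** The size-$\alpha$ test that rejects for large $R_{\sigma+}$ has power $\Phi(\theta\sqrt{n\upsilon}-z_\alpha)+o(1)$.

#### 3.2.3 Minimum radius of the variance separation

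**Theorem 3.6 (Power envelope).** Under the conditions of Theorem 3.4, the following hold.

(a) Every level-$\alpha$ test based on $\Gamma$ has power at most $\Phi(b-z_\alpha)+o(1)$, even if it is constructed with knowledge of $\Sigma$ and $\theta$.

(b) Consider any test based on the raw observations that has level $\alpha$ for all $\mu_l,\mu_r$ and all covariance matrices with the same eigenvalues as $\Sigma$. The infimum of its power over these parameters is at most $\Phi(b-z_\alpha)+o(1)$.

Thus, for error probabilities with $\alpha+\beta<1$, the minimum radius is
$$\theta_*\sim\frac{z_\alpha+z_\beta}{\sqrt{nd_*}} .$$
The reweighted test attains it without knowing the spectrum, and the efficiency of the GSR is $\upsilon/d_*$.

Some restriction on the dimension is necessary for such adaptation.

**Proposition 3.7.** If $d/n^3\to\infty$, there are $\theta_n>0$ and sets $\mathcal S_n$ of covariance matrices with the following properties.

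(a) For any $\Sigma_n\in\mathcal S_n$, some level-$\alpha$ test based on $\Gamma$ and $\Sigma_n$ has power tending to one at $\theta_n$.

(b) Every test based on $\Gamma$ that has level $\alpha$ throughout $\mathcal S_n$ has power at most $\alpha+o(1)$ at $\theta_n$, for some member of $\mathcal S_n$.

## 4 Examples

The comparisons in this section are analytic and involve no simulation.

### 4.1 Factor models

**Proposition 4.1.** If $\Sigma-\sigma^2I$ is positive semidefinite of rank $k<m$, then $d_*\ge(1-Ck/m)\,d$.

For $k=o(m)$ it follows that $d_*\sim d$, and Assumption 2 holds however large $d$ is. The reweighted test then matches the GSR applied to data whitened by the true $\Sigma$.

For example, let all coordinates have the same variance and a common correlation $r\in(0,1)$. Then $\upsilon=d/(1+(d-1)r^2)$. With $d=500$ and $r=0.3$ this gives $\upsilon\approx11$. The first-order formulas predict that reweighting divides the detectable change by about $6.8$.

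### 4.2 Decaying spectra

Let $\Sigma$ have eigenvalues $j^{-r}$ with $r>1$, and let $N\le d=o(n^2)$. Then $\upsilon$ is bounded, so the GSR needs a change of order $n^{-1/2}$. By Theorem 3.3(b), the reweighted test has radius $O(1/n)$.

### 4.3 Affine invariant tests

For $d<N$, an affine invariant function of $X$ depends only on the projection $\Pi$ onto its column space. Since $\mathbb E_0[ZZ^\top\mid\Pi]=N\Pi$, replacing $\Gamma$ by $\Pi$ in Definition 3.2 gives $d(1-d/N)$. The lower bound in Theorem 3.3(b) is $d(1-d/N)+d^3/(3N^2)$ to first order. When $d$ is proportional to $n$, affine invariance therefore discards a positive fraction of the information for every $\Sigma$.

## Conclusion

The complete graph can hold far more information about a change of variance than its spanning distances reveal. The amount is measured by $d_*$, can be estimated from a single window, and is fully used by one test with exact level.

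The optimality results concern Gaussian data and local changes at the centre of a window. Adaptation to all covariance matrices is possible for $d=o(n^2)$ and impossible for $d/n^3\to\infty$. We have not settled the range in between.

## Appendix A: Proofs

Expectations are under $H_0$ unless indicated. Put $J=N^2d_*$, so that $\varepsilon^2=mM/J$. For $i\le m$ write
$$x_i=\log\ell_i,\qquad x_{ij}=x_i-x_j,\qquad \partial_i=\partial/\partial x_i,\qquad c_i=\sum_{j\le m,\,j\ne i}\coth(x_{ij}/2).$$
The law of $X$ is invariant under orthogonal transformations from the left. We may therefore take $U$ to be Haar distributed and independent of $\ell$.

### A.1 Haar matrices

**Lemma A.1.** Let $\kappa_N=N/((N-1)(N+2))\le1/N$. For $e\in\mathbb R^N$ with average $\bar e$, and real numbers $A_{ij}$,
$$\mathbb E\Big(\sum_ie_ih_{ii}\Big)^2=2\kappa_N\sum_i(e_i-\bar e)^2,\qquad \mathbb Eh_{ij}^2=\kappa_N\quad(i\ne j),$$
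$$\operatorname{Var}\sum_{i<j}A_{ij}h_{ij}^2\le\frac C{N^2}\sum_{i<j}A_{ij}^2 .$$

*Proof.* The variable $(1+h_{11})/2$ has the law $\mathrm{Beta}(N/4,N/4)$, so $\mathbb Eh_{11}^2=2/(N+2)$. The two identities follow from exchangeability, $\sum_ih_{ii}=0$ and $\sum_jh_{ij}^2=1$.

These functions do not depend on the signs of the columns of $U$, so we may work on $SO(N)$. There the Poincaré inequality $\operatorname{Var}F\le CN^{-1}\mathbb E|\nabla F|^2$ holds for the Frobenius metric (Meckes, 2019, Chapter 5). The derivative of $h=U^\top HU$ in a skew-symmetric direction $\Xi$ is $h\Xi-\Xi h$, which has norm at most $2\|\Xi\|_F$. Hence $F=\sum_{i<j}A_{ij}h_{ij}^2$ satisfies $|\nabla F|^2\le C\sum_{i<j}A_{ij}^2h_{ij}^2$. ∎

**Proof of Proposition 3.1.** The first assertion follows from the independence of $U$ and $\ell$. For fixed $a$, the function $F(U)=\sum a_ih_{ii}$ is analytic and nonconstant on $SO(N)$, so its law is continuous. It is a matrix coefficient of the irreducible representation on traceless symmetric matrices, and hence an eigenfunction of the Laplacian.

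Meckes (2009) proved that a standardized nonconstant eigenfunction on a closed manifold is within
$$2\,\mathbb E\big||\nabla F|^2-\mathbb E|\nabla F|^2\big|\big/\mathbb E|\nabla F|^2$$
of $\mathcal N(0,1)$ in total variation. Here $|\nabla F|^2=\sum_{i\ne j}(a_i-a_j)^2h_{ij}^2$. By Lemma A.1 this has mean $2N\kappa_N|a|^2$ and variance at most $C|a|^4/N$. Finally, $\operatorname{Var}(T\mid\ell)=N\kappa_N=1+O(1/N)$. ∎

### A.2 The score

**Lemma A.2.** There are smooth positive functions $s_i$ of $x$ such that $\mathbb E[ZZ^\top\mid\Gamma]=\sum_{i\le m}s_iu_iu_i^\top$. They satisfy
$$\partial_is_i\le s_i,\qquad (s_i-s_j)\coth(x_{ij}/2)\le s_i+s_j.\tag{A.1}$$
Put $t_i=s_i-M$. If $\phi:\mathbb R^m\to\mathbb R^m$ is smooth, and it and its first derivatives are bounded by polynomials in $\ell$, then
$$\mathbb E\langle t,\phi\rangle=\mathbb E\langle c,\phi\rangle+2\,\mathbb E\sum_i\partial_i\phi_i.\tag{A.2}$$

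*Proof.* Write $X=\sum_{i\le m}\sqrt{\ell_i}\,u_ir_i^\top$. Let
$$F(\ell)=\int\exp\Big(-\frac12\sum_i\ell_i\,r_i^\top\Sigma^{-1}r_i\Big)dr,$$
where $dr$ is the uniform measure on orthonormal $m$-frames in $\mathbb R^d$. Given $(U,\ell)$, the frame has density proportional to the integrand, which is invariant under sign changes of the $r_i$. Since $ZZ^\top=X\Sigma^{-1}X^\top$, the first claim holds with
$$s_i=\ell_i\,\mathbb E[r_i^\top\Sigma^{-1}r_i\mid\ell]=-2\ell_i\,\partial\log F/\partial\ell_i .$$

The function $\log F$ is convex and symmetric in $\ell$. Thus $s_i/\ell_i$ is nonincreasing in $\ell_i$, and $(s_i/\ell_i-s_j/\ell_j)(\ell_i-\ell_j)\le0$. These two facts give (A.1), because
$$(s_i-s_j)\frac{\ell_i+\ell_j}{\ell_i-\ell_j}-(s_i+s_j)=\frac{2\ell_i\ell_j\,(s_i/\ell_i-s_j/\ell_j)}{\ell_i-\ell_j}.$$

The Jacobian of the singular value decomposition is proportional to $\prod_{i<j}(\ell_i-\ell_j)\prod_i\ell_i^{(M-m-1)/2}$. So the density of $x$ on $\{x_1>\dots>x_m\}$ is proportional to
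$$F(\ell)\,e^{M\sum_ix_i/2}\prod_{i<j}\sinh(x_{ij}/2).$$
It vanishes on the boundary, decays at least exponentially at infinity, and has logarithmic gradient $(c-t)/2$. Integration by parts gives (A.2), which is a form of the identity of Stein (1986). ∎

Put $\tau^2=\mathbb E|t|^2$. We have $\mathbb E\sum s_i=Nd=mM$, so $\mathbb E\sum t_i=0$. The matrix in Definition 3.2 has eigenvalues $t_i+N-m$ for $i\le m$, and $-m$ for $i>m$. This gives the first relation below. The other two follow from $J\le N(N+1)d$ and $\mathbb E\|ZZ^\top\|_F^2=Nd(N+d+1)$:
$$J=\tau^2+Nm(N-m),\qquad \tau^2\le m(m+1)M,\qquad \mathbb E|s|^2\le3mM^2.\tag{A.3}$$

### A.3 Deterministic properties of the weights

In Sections A.3 and A.4 the bandwidth $\eta\in(0,1]$ is arbitrary. Let $K_y(x)=\sinh x/(\cosh x-\cos y)$. For $0<y<\pi$,
$$\coth\frac{x+\mathrm iy}2=K_y(x)-\mathrm iP_y(x),\qquad |K_y'-\mathrm iP_y'|=\frac{P_y}{\sin y},\qquad\int P_y=2(\pi-y).\tag{A.4}$$
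With indices running over $1,\dots,m$, define
$$w_i=\sum_jK_\eta(x_{ij}),\qquad v_i=\sum_jP_\eta(x_{ij}),\qquad q_i=\frac{v_i}{\sin\eta},$$
$$B=\tfrac12\big(m^3+|v|^2-|w|^2\big),\qquad V=\int\Big(\sum_jP_{\eta/2}(x-x_j)\Big)^3dx .$$
Then $\sum w_i=0$ and $|\partial_iw_i|\le q_i$. The weights of Definition 2.1 are $a_i=w_i+N-m$ for $i\le m$, and $a_i=-m$ for $i>m$. So the aim is to show that $w$ approximates $t$.

**Lemma A.3.** For any distinct $x_1,\dots,x_m$:

(i) $|\langle c,w\rangle-B|\le\sum_iq_i$, and $|(w_i-w_j)\coth(x_{ij}/2)|\le2m+q_i+q_j$;

(ii) $|w|^2\le B+\eta m^3/2$, and consequently $m^3+|v|^2\le6B$ and $|w|^2\le4B$;

(iii) $|B-m^3/3-V/(6\pi)|\le\eta m^3$.

*Proof.* (i) Let $g_{ik}=\coth((x_{ik}+\mathrm i\eta)/2)$ and $A_{ij}=\operatorname{Re}\sum_k(1-g_{ik}g_{jk})$. The addition formula for $\coth$ gives
$$A_{ij}=(w_i-w_j)\coth(x_{ij}/2)\qquad(i\ne j).$$
The off-diagonal entries therefore sum to $2\langle c,w\rangle$. Since $\sum_ig_{ik}=-w_k-\mathrm iv_k$, all entries together sum to $2B$. By (A.4), $|A_{ii}|\le2q_i$, which proves the first bound. The second follows from $\sum_k|g_{ik}|^2\le m+2q_i$.

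(ii) Let $g(\zeta)=\sum_j\coth((\zeta-x_j)/2)$. It tends to $\pm m$ as $\operatorname{Re}\zeta\to\pm\infty$, and it is real on the line $\operatorname{Im}\zeta=\pi$. By the Cauchy–Riemann equations, $\int\operatorname{Im}\big(g(x+\mathrm iy)^3\big)dx$ has derivative $2m^3$ in $y$. It therefore equals $-2m^3(\pi-y)$. Writing $g(x+\mathrm i\eta/2)=\mathsf w(x)-\mathrm i\mathsf v(x)$ and using (A.4), we obtain
$$\int\mathsf v\,(m^2+\mathsf v^2-3\mathsf w^2)\,dx=0.\tag{A.5}$$

Now consider the strip $\eta/2\le\operatorname{Im}\zeta\le\pi+\eta/2$, on which $g$ is bounded and holomorphic. Harmonic measure from the point $x_i+\mathrm i\eta$ has density $P_{\eta/2}(x-x_i)/(2\pi)$ on the lower edge. It gives mass $\eta/(2\pi)$ to the upper edge, where $|g|\le m$.

The function
$$m^2-2\operatorname{Re}(g^2)-|g|^2=m^2+(\operatorname{Im}g)^2-3(\operatorname{Re}g)^2$$
is bounded and superharmonic, so it dominates its Poisson integral. Sum this inequality over the points $x_i+\mathrm i\eta$. The lower edge contributes zero by (A.5), and hence
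$$m^3+|v|^2-3|w|^2\ge-\eta m^3/\pi .$$
This proves the first bound in (ii). The others follow from $m^3+|v|^2=2B+|w|^2$.

(iii) Apply the Poisson formula in the same way to the harmonic function $m^2-\operatorname{Re}(g^2)$. It gives
$$0\le2B-\frac1{2\pi}\int\mathsf v\,(m^2+\mathsf v^2-\mathsf w^2)\,dx\le\frac{\eta m^3}\pi .$$
By (A.5), the integral equals $\frac23\big(V+(2\pi-\eta)m^3\big)$. ∎

### A.4 Approximation of the score

**Lemma A.4.** Let $\delta=(\eta M+\eta^{-1})\sqrt m$ and $D=\delta(\tau+\delta)$. Then $\mathbb EB\le C(\tau+\delta)^2$, and each of
$$\mathbb E|t-w|^2,\qquad|\mathbb EB-\tau^2|,\qquad\mathbb E\big|B-|w|^2\big|,\qquad\mathbb E\sum_iq_i,\qquad\eta m^3$$
is at most $CD$.

*Proof.* Lemma A.3(ii) and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_iq_i+\eta m^3\le C\delta\sqrt{\mathbb EB}.$$
By (A.2) with $\phi=w$, and Lemma A.3(i),
$$|\mathbb E\langle t,w\rangle-\mathbb EB|\le3\,\mathbb E\sum_iq_i .$$
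Also $\mathbb E\langle t,w\rangle\le2\tau\sqrt{\mathbb EB}$. Hence $\sqrt{\mathbb EB}\le C(\tau+\delta)$, and both displayed quantities are at most $CD$.

Next, $\coth(x/2)-K_\eta(x)=\tan(\eta/2)\coth(x/2)P_\eta(x)$. By (A.1),
$$\langle c-w,t\rangle=\tan\frac\eta2\sum_{i<j}(s_i-s_j)\coth\frac{x_{ij}}2\,P_\eta(x_{ij})\le\eta\sum_is_iv_i .$$
Apply (A.2) with $\phi=t$, and use (A.1) and (A.3):
$$\tau^2\le\mathbb E\langle t,w\rangle+C\eta M\sqrt{m\,\mathbb EB}+2mM\le\mathbb EB+CD .$$
The last step uses $4mM\le\delta^2$. By Lemma A.3(ii), we also have
$$0\le\mathbb E|t-w|^2=\tau^2-2\,\mathbb E\langle t,w\rangle+\mathbb E|w|^2\le\tau^2-\mathbb EB+CD .$$
These two inequalities prove the first two bounds in the list.

Finally, $\mathbb E|w|^2\ge2\,\mathbb E\langle t,w\rangle-\tau^2\ge\mathbb EB-CD$. So the nonnegative variable $B+\eta m^3/2-|w|^2$ has mean at most $CD$, which proves the third bound. ∎

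### A.5 Concentration of the information

Unless stated otherwise, we now take $\eta=M^{-1/2}$ and $\varepsilon\le1$. Then $\delta=2\varepsilon\sqrt J$, and
$$D\le C\varepsilon J,\qquad\mathbb EB\le CJ,\qquad N^2m\le CJ,\qquad N\,\mathbb EB\le CmJ.\tag{A.6}$$
The third bound follows from $m^3\le6\,\mathbb EB$ and $Nm(N-m)\le J$. The fourth is the second when $m=N$. When $m<N$, it follows from the third and from $\mathbb EB\le Cm^2N$, which holds by Lemma A.4 and (A.3).

**Lemma A.5.** $\mathbb E|B-\tau^2|\le C\varepsilon J$.

*Proof.* By Lemmas A.3(iii) and A.4, it suffices to show that $\mathbb E|V-\mathbb EV|\le C\varepsilon J$. Note that $V\le CB$.

Write $P=P_{\eta/2}$, $p_0=\max P\le4\sqrt M$ and $\mathsf v(x)=\sum_iP(x-x_i)$. Define
$$F=\int(\mathsf v-4p_0)_+^3\,dx .$$
Then $0\le V-F\le12p_0\int\mathsf v^2\le C\sqrt{mMV}$, so $\mathbb E|V-F|\le C\varepsilon J$. It remains to bound $\operatorname{Var}F$.

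As a function of $Z$, the quantity $F$ is bounded, and it is locally Lipschitz where $Z$ has full rank. On almost every coordinate line the rank drops at most once, and only by one. At such a point $x_m\to-\infty$, and $F$ has the same limit from both sides. The Gaussian Poincaré inequality therefore applies, provided that the gradient is square integrable, as shown below.

We have $\nabla_Zx_i=2\ell_i^{-1/2}u_ir_i^\top\Sigma^{1/2}$, and these matrices are mutually orthogonal. By (A.4) and the Cauchy–Schwarz inequality,
$$(\partial_iF)^2\le CM\int(\mathsf v-4p_0)_+^4\,P(x-x_i)\,dx .$$
With an independent vector $\xi\sim\mathcal N(0,\Sigma)$, it follows that
$$\mathbb E|\nabla_ZF|^2\le CM\int\mathbb E\big[(\mathsf v-4p_0)_+^4\,\Omega\big]dx,\qquad\Omega(x)=\sum_i\frac{(\xi^\top r_i)^2}{\ell_i}P(x-x_i).\tag{A.7}$$

To bound $\Omega$ without reference to $\Sigma$, append $\xi^\top$ to $X$ as a new row. Let $\Gamma^+$ be the enlarged Gram matrix, with eigenvalues $\ell_j^+$. Fix $x$ and put $z=e^{x+\mathrm i\eta/2}$. Let $p_j=P(x-\log\ell_j^+)$, read as zero if $\ell_j^+=0$, and let $\mathsf v^+=\sum_{j\ge1}p_j$. The function $P$ has total variation $2p_0$, so interlacing gives $|\mathsf v^+-\mathsf v|\le2p_0$.

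Let $G=z\,[(\Gamma^+-z)^{-1}]_{N+1,N+1}$. The Schur complement formula gives
$$-1/G=1+\xi^\top(X^\top X-z)^{-1}\xi .$$
Since $\ell\operatorname{Im}z/|\ell-z|^2=\frac12P(x-\log\ell)$, we obtain
$$\Omega\le2\operatorname{Im}(-1/G)\le\frac2{\operatorname{Im}G}=\frac4{\sum_jo_j^2p_j}.$$
Here $o$ is the last row of the eigenvector matrix of $\Gamma^+$. It is uniform on the sphere of $\mathbb R^{N+1}$ and independent of $\ell^+$.

Represent $o$ as a normalized Gaussian vector, and use the concavity of $p\mapsto\log(1+2up)$. On the event $\mathsf v^+>2p_0$ this gives
$$\mathbb E\Big[\frac1{\sum_jo_j^2p_j}\,\Big|\,\ell^+\Big]=(N-1)\int_0^\infty\prod_j(1+2up_j)^{-1/2}du\le N\int_0^\infty(1+2up_0)^{-\mathsf v^+/(2p_0)}du=\frac N{\mathsf v^+-2p_0}.$$
Because $(\mathsf v-4p_0)_+\le(\mathsf v^+-2p_0)_+\le\mathsf v$, the integrand in (A.7) is at most $4N\,\mathbb E\mathsf v^3$. By (A.6),
$$\operatorname{Var}F\le CMN\,\mathbb EV\le CmMJ=C\varepsilon^2J^2 .\qquad∎$$

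**Proof of Theorem 3.3.** Put $J_0=(N^3-(N-m)^3)/3=m^3/3+Nm(N-m)$.

(a) By (A.3),
$$N^2\hat d-J=|w|^2-\tau^2,\qquad N^2\tilde d-J=m^3/3+V/(6\pi)-\tau^2 .$$
Now apply Lemmas A.3(iii), A.4 and A.5.

(b) Lemmas A.3(iii) and A.4 do not require $\varepsilon\le1$. They give
$$J+C(\delta\sqrt J+\delta^2)\ge J_0\ge N^2m/3 .$$
If $d=o(n^2)$, then $\delta^2=4mM=o(J_0)$. Hence $J\ge(1-o(1))J_0$ and $\varepsilon\to0$.

(c) The spectral law of $\Gamma/N$ converges in probability to a deterministic law (Silverstein and Bai, 1995). This law has mass $(1-\gamma)_+$ at zero and a density on $(0,\infty)$ (Silverstein and Choi, 1995). So $N^{-1}\sum_{i\le m}\delta_{x_i-\log N}$ converges weakly, with no loss of mass, to the density $p(x)=e^xf(e^x)$.

Fix $\eta\in(0,1]$. Since $V$ is a triple sum of a bounded continuous kernel, $N^{-3}\mathbb EV\to\int(P_{\eta/2}*p)^3$. By Lemmas A.3(iii) and A.4, and by (A.3),
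$$\limsup_n\Big|\frac{J-J_0}{N^3}-\frac1{6\pi}\int(P_{\eta/2}*p)^3\Big|\le C_\gamma\,\eta ,$$
where $C_\gamma$ depends only on $\gamma$. As $\eta\to0$, Young's inequality and Fatou's lemma show that the integral tends to $(2\pi)^3\int p^3$. Finally, $\int p^3=\int_0^\infty x^2f(x)^3dx$. ∎

### A.6 Power

Define
$$\mathcal I=\frac J{2N}=(n-1)d_*,\qquad S=\frac12\sum_{i\le N}a_ih_{ii},\qquad\Delta=\frac12\sum_{i\le m}s_ih_{ii}.$$
By Lemma A.2, $\Delta=\mathbb E[\frac12\operatorname{tr}(HZZ^\top)\mid\Gamma]$ is the score.

The flow $\Gamma_\vartheta=e^{\vartheta H/2}\Gamma e^{\vartheta H/2}$ carries the null law to the law with parameter $\vartheta$. A dot denotes the derivative along this flow at $\vartheta=0$. The rank is constant along the flow, and the eigenvalues and eigenvectors can be chosen analytic in $\vartheta$ by Rellich's theorem. So $S(\Gamma_\vartheta)$ is analytic in $\vartheta$.

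**Lemma A.6.** $\mathbb E(S-\Delta)^2\le C\varepsilon\mathcal I$ and $\mathbb E|\dot S-\mathcal I|\le C\varepsilon\mathcal I$.

*Proof.* Since $\sum_{i\le N}h_{ii}=0$, we have
$$2S=\sum_{i\le m}(w_i+N)h_{ii},\qquad2(S-\Delta)=\sum_{i\le m}(w_i-t_i)h_{ii}.$$
The first bound now follows from Lemmas A.1 and A.4.

First-order perturbation theory gives, for $i\le m$,
$$\dot x_i=h_{ii},\qquad\dot h_{ii}=\sum_{j\le N,\,j\ne i}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}h_{ij}^2 .$$
Therefore
$$2\dot S=\sum_{i<j\le N}A_{ij}h_{ij}^2+\sum_{i<j\le m}K_\eta'(x_{ij})(h_{ii}-h_{jj})^2 .\tag{A.8}$$
Here $A_{ij}=(w_i-w_j)\coth(x_{ij}/2)$ for $j\le m$, $A_{ij}=w_i+N$ for $i\le m<j$, and $A_{ij}=0$ for $i>m$.

The second sum in (A.8) has $L^1$ norm at most $CN^{-1}\mathbb E\sum q_i\le C\varepsilon J/N$.

Given $\ell$, the first sum has mean $\kappa_N(\langle c,w\rangle+Nm(N-m))$. By Lemmas A.3(i), A.4 and A.5, this is within $C\varepsilon J/N$ of $J/N$ in $L^1$. We used $\varepsilon^2\ge1/(N+1)$ to replace $\kappa_N$ by $1/N$. By Lemmas A.1 and A.3, and by (A.6), its expected conditional variance is at most
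$$\frac C{N^2}\big(m^4+mM\,\mathbb EB+N\,\mathbb EB+mN^3\big)\le\frac{CmMJ}{N^2}=C\Big(\frac{\varepsilon J}N\Big)^2 .\qquad∎$$

**Proof of Theorems 3.4 and 3.6.** We compare the alternative with an exponential tilt of the null law by differentiating along the flow, in the manner of Cruzeiro (1983). This needs only estimates under $H_0$.

Put $\tilde T=S/\sqrt{\mathcal I}$. Let $\phi$ be a measurable function of $\Gamma$ with values in $[0,1]$. Let $\Lambda(u,y)$ be continuously differentiable, and bounded together with its first derivatives when $y$ is bounded. Define
$$\Theta(\vartheta)=\mathbb E\big[\Lambda(\tilde T,\vartheta\sqrt{\mathcal I})\,\phi(\Gamma_{\theta-\vartheta})\big].$$
The substitution $Z\mapsto e^{\vartheta H/2}Z$ has Jacobian one and removes $\vartheta$ from the argument of $\phi$. We may then differentiate under the integral, since $\dot S$ is bounded for fixed $n,d$ by (A.8) and Lemma A.3(i). Substituting back and conditioning on $\Gamma$ gives
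$$\Theta'(\vartheta)=\sqrt{\mathcal I}\;\mathbb E\Big[\Big(\partial_y\Lambda+\frac{\dot S}{\mathcal I}\,\partial_u\Lambda-\frac\Delta{\sqrt{\mathcal I}}\,\Lambda\Big)\phi(\Gamma_{\theta-\vartheta})\Big].\tag{A.9}$$

First take $\phi=1$ and $\Lambda(u,y)=F(u)$, so that $\Theta$ is constant. Lemma A.6 yields
$$|\mathbb EF'(\tilde T)-\mathbb E\tilde TF(\tilde T)|\le C\sqrt\varepsilon\,(\|F\|_\infty+\|F'\|_\infty).$$
By Stein's characterization of the normal law, $\tilde T$ converges in law to $\mathcal N(0,1)$ under $H_0$. Moreover, $\mathbb E\tilde T^2\le C$.

Next let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Take
$$\Lambda(u,y)=\chi(u-y)\,e^{yu-y^2/2},$$
which satisfies $\partial_y\Lambda+\partial_u\Lambda=u\Lambda$. By (A.9) and Lemma A.6, $\Theta(\theta)-\Theta(0)\to0$ for fixed $R$, uniformly in $\phi$. Also $|\Theta(0)-\mathbb E_\theta\phi|\le\mathbb P_0(|\tilde T|>R)$. Hence
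$$\limsup_n\ \sup_\phi\big|\mathbb E_\theta\phi-\mathbb E_0[\Lambda(\tilde T,b)\,\phi]\big|\le C/R^2.\tag{A.10}$$

*Theorem 3.4.* We have $T=\tilde T\sqrt J/|a|$. By Theorem 3.3(a) and Proposition 3.1, the reweighted test agrees with $\mathbf 1\{\tilde T>z_\alpha\}$ with null probability tending to one. Insert it in (A.10), use the normal limit of $\tilde T$, and let $R\to\infty$. The power tends to $\Phi(b-z_\alpha)$.

*Theorem 3.6(a).* Let $k=e^{bz_\alpha-b^2/2}$ and $\zeta\sim\mathcal N(0,1)$. If $\mathbb E_0\phi\le\alpha$, then
$$\mathbb E_0[\Lambda(\tilde T,b)\phi]\le k\alpha+\mathbb E_0(\Lambda(\tilde T,b)-k)_+\le k\alpha+\mathbb E(e^{b\zeta-b^2/2}-k)_++o(1).$$
The right side equals $\Phi(b-z_\alpha)+o(1)$. Apply (A.10) and let $R\to\infty$.

*Theorem 3.6(b).* Replace $\Sigma$ by $\Sigma_O=O\Sigma O^\top$, with $O$ Haar distributed. Given $O$, let $\mu_l,\mu_r$ be independent centred Gaussian vectors with covariances $LI-e^{\mp\theta}\Sigma_O/n$. Here $L$ is a large constant, and $\theta=0$ under the null.

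Under both mixtures the two sample means are independent $\mathcal N(0,LI)$ vectors, independent of $X$. Given $\Gamma$, the matrix $X$ is uniform on its orbit under orthogonal transformations from the right. Thus $\Gamma$ is sufficient for the two mixtures, and part (a) bounds the average power of the test. ∎

### A.7 Remaining proofs

**Proof of Proposition 3.5.** We have $\log R_{\sigma+}=2\theta+\log E_r-\log E_l$. Here $E_l$ and $E_r$ are independent averages of $n-1$ copies of $\|\xi\|^2/\operatorname{tr}\Sigma$, with $\xi\sim\mathcal N(0,\Sigma)$. Each copy has mean $1$, variance $2/\upsilon$ and kurtosis at most $15$. By Lyapunov's theorem, $\frac12\sqrt{n\upsilon}\,(\log R_{\sigma+}-2\theta)$ is asymptotically standard normal. ∎

**Proof of Proposition 4.1.** We may take $\sigma=1$. Then $\Gamma-ZZ^\top$ is positive semidefinite of rank at most $k$. Let $\Gamma'$ be obtained from $\Gamma$ by lowering its $k$ largest eigenvalues to $\ell_{k+1}$.

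By Weyl's inequalities, the spectrum of $\Gamma'$ lies between the extreme eigenvalues of $ZZ^\top$. Also $\Gamma'-ZZ^\top$ has rank at most $2k$. The standard bounds on extreme Gaussian singular values give
$$\mathbb E\|\Gamma'-ZZ^\top\|_F^2\le8k\,\mathbb E\|ZZ^\top-dI\|_{\rm op}^2\le CkNM .$$
The conditional expectation is the best predictor of $ZZ^\top$ from $\Gamma$. Hence $J\ge N(N+1)d-CkNM$, and the claim follows from $M/N=d/m$. ∎

**Proof of Proposition 3.7.** Choose $\theta$ with $N\theta\to0$ and $\theta\sqrt{d/N}\to\infty$. Put $d'=d-N+1$ and
$$\mathcal S_n=\{\operatorname{diag}(LI_{N-1},e^\omega I_{d'}):0\le\omega\le1\},$$
where $L=L_n$ will be large. Then $\Gamma=L\Gamma^{(1)}+e^\omega\Gamma^{(2)}$. The two summands come from independent Wishart matrices with scale $e^{\theta H}$ and degrees of freedom $N-1$ and $d'$.

Let $u$ be a unit null vector of $\Gamma^{(1)}$. The pair $((\Gamma-\ell_NI)/L,\ \log\ell_N)$ determines $\Gamma$. As $L\to\infty$ with $n$ fixed, it converges to
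$$\big(\Gamma^{(1)},\ \omega+\log u^\top\Gamma^{(2)}u\big).\tag{A.11}$$
Given $\Gamma^{(1)}$, the second component has the law of $\omega+\log(u^\top e^{\theta H}u)+\log\chi^2_{d'}$. By Pinsker's inequality, the null and alternative laws of $\Gamma^{(1)}$ are within $CN\theta$ in total variation.

(a) Under the null, $\sqrt{N/2}\,u^\top Hu$ is asymptotically standard normal, so the same holds under the alternative. If $\omega$ is known, consider the statistic
$$\operatorname{sign}(h_{NN})\,\sqrt{d'}\,(\log\ell_N-\omega-\log d').$$
In the limit (A.11) it is bounded in probability under the null. Under the alternative, $u^\top e^{\theta H}u=\cosh\theta+u^\top Hu\,\sinh\theta$, so the statistic equals
$$(1+o_P(1))\,\theta\sqrt{d'}\,|u^\top Hu|+O_P(1).$$
This tends to infinity in probability. For finite $L$, the law of the statistic depends on $(L,\omega)$ only through $Le^{-\omega}$. Both conclusions therefore hold uniformly in $\omega$ if $L_n$ is large enough.

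(b) Give $\omega$ the uniform prior on $[0,1]$. Fix $\Gamma^{(2)}$, and regard the pair as a function of $(\Gamma^{(1)},\omega)$. The smallest eigenvalue of $\Gamma^{(1)}$ is simple, so this function converges locally in $C^1$ to the map (A.11), which is a diffeomorphism. By the change of variables formula, the mixture laws converge in total variation as $L\to\infty$.

Since $|\log u^\top e^{\theta H}u|\le\theta$, the limiting null and alternative mixtures are within $CN\theta+\theta=o(1)$ of each other. For $L_n$ large enough, every test of level $\alpha$ on $\mathcal S_n$ thus has average power at most $\alpha+o(1)$. ∎

## References

Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Cruzeiro, A. B. (1983). Équations différentielles ordinaires: non explosion et mesures quasi-invariantes. *J. Funct. Anal.* 54, 193–205.

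Ding, X., Hu, Y. and Wang, Z. (2023). Two sample test for covariance matrices in ultra-high dimension. arXiv:2312.10796.

Dörnemann, N. and Dette, H. (2024). Eigenvalue statistics for change-point detection in covariance matrices. arXiv:2409.15588.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152, 249–258.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* 15, 53–60.

Läuter, J. (1996). Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics* 52, 964–970.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli* 28, 1519–1547.

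Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40, 908–940.

Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* 361, 5377–5399.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

Papagiannouli, K., Sun, Y. and Spokoiny, V. (2025). High-dimensional change point detection via graph spanning ratios. arXiv:2512.07541.

Ryan, S. and Killick, R. (2023). Detecting changes in covariance via random matrix theory. *Technometrics* 65, 480–491.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 175–192.

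Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

Stein, C. (1986). Lectures on the theory of estimation of many parameters. *J. Soviet Math.* 34, 1373–1403.

Sun, Y.-W., Papagiannouli, K. and Spokoiny, V. (2022). High dimensional change-point detection: a complete graph approach. arXiv:2203.08709.

Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* 155, 71–92.
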